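# A Nearly Quadratic Worst-Case Gap Between Reduced Basis and Black-Box Approaches to Elliptic PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region reduced basis (RB) methods are observed to need fewer high-fidelity solves than general-purpose optimizers. This paper asks whether a better general-purpose optimizer could remove the advantage. We consider quadratic costs constrained by symmetric coercive equations that depend affinely on $P$ parameters in a box, and whose primal and dual solutions have Kolmogorov widths at most $\exp(-j^\beta)$, $0<\beta\le1$. Let $\varepsilon$ be a sufficiently small tolerance and $n=\lceil(2\log(1/\varepsilon))^{1/\beta}\rceil$. A variant of the certified method of Qian, Grepl, Veroy, and Willcox finds an $\varepsilon$-stationary point in at most $3n+1$ solves. In contrast, for every $\delta>0$ and every sufficiently large fixed $P$, any method that sees only the cost and its derivatives up to a fixed order needs $n^{2-\delta}$ solves in the worst case. This holds for randomized methods in exact arithmetic, and for costs with a single stationary point. Both exponents are sharp up to $\delta$: $O(n^2\log n)$ cost values suffice, and for such $P$ every method based on Galerkin and residual data needs $n^{1-\delta}$ solves.

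**Key words.** model reduction, optimization, trust region methods, reduced basis methods, oracle complexity, lower bounds

**AMS subject classifications.** 65K10, 65N30, 65Y20, 68Q17, 90C60

## 1. Introduction

The expense of an optimization governed by a partial differential equation (PDE) is commonly measured by the number of high-fidelity solves. These solves can be used in two ways. A general-purpose optimizer treats the solver as a black box that returns the cost and its derivatives. A projection-based method keeps the computed states and builds a reduced model from them, which requires access to the operators. In this paper, we study how many solves this access can save.

Trust region methods with progressively built reduced models are developed in [22, 23]. In [17], Qian, Grepl, Veroy, and Willcox define the trust region by a rigorous RB error bound and obtain a certified method. For a thermal fin they report up to 86% fewer solves than an interior point code, and they suggest that the savings may grow with the number of parameters. Parameter constraints and Newton subproblem solvers are added in [4, 13]. These works prove convergence and establish the savings by comparison with particular optimizers.

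Such comparisons leave open whether another black-box method could do equally well, and there are reasons to think that one might. For one parameter and a linear output, the Loewner framework [15] recovers a projected model from output values and derivatives alone. Parameter-separable reduced models are fitted to output data in [16]. The work [19] transfers the error-aware trust region to Hermite kernel surrogates, which use only values and gradients.

Excluding all such methods requires an oracle lower bound. Lower bounds for stationary points are known in high dimension [8] and in fixed dimension [12, 21, 25], but they concern general smooth functions. The cost of an affine problem with a small reduced model is, up to a small error, a rational function of low complexity, and exact local data can reveal its behavior far away. We are not aware of an earlier bound that separates the two approaches on this class.

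Section 2 defines the problem class and states the main theorem. With $n$ denoting the reduced dimension that guarantees accuracy $\varepsilon^2$, the contributions are the following.

1. In section 3, we show that $3n+1$ solves suffice for a certified trust region RB method and that $O(n^2\log n)$ suffice for a black-box method. Both bounds hold for every fixed $P$ and small $\varepsilon$, and both combine standard tools.
2. In section 4, we prove the main result: for sufficiently large fixed $P$, every black-box method needs $n^{2-\delta}$ solves in the worst case. The proof stores a valley with nearly $n^2$ segments in a symmetric coercive system with at most $n$ unknowns, in such a way that exact derivatives give no shortcut to its end. The same construction shows that the RB count is nearly optimal among methods that use Galerkin and residual data.

## 2. Problem formulation

We work in the elliptic setting of [17], with affine dependence on the parameter itself and with box constraints.

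### 2.1. Preliminaries

Let $X$ be a real Hilbert space, for example a finite element space, and let $\mathcal D=[-1,1]^P$. Fix $\kappa\in(0,1)$. We consider bounded symmetric bilinear forms $a^0,\dots,a^P$ such that

$$
a(\cdot,\cdot;\mu)=a^0+\sum_{i=1}^P\mu_ia^i,\qquad (1-\kappa)\|v\|^2\le a(v,v;\mu)\le(1+\kappa)\|v\|^2 \tag{1}
$$

for all $v\in X$ and $\mu\in\mathcal D$. Every uniformly coercive family can be scaled to satisfy (1) for some $\kappa$. Let $f,\ell$ be linear functionals and $d$ a symmetric bilinear form, each of norm at most one. By the Riesz map we regard $f,\ell$ as vectors, and we write $A^i$ and $D$ for the operators of $a^i$ and $d$.

### 2.2. Elliptic PDE-constrained optimization

The problem is

$$
\min_{\mu\in\mathcal D}J(\mu):=d(u(\mu),u(\mu))+\ell(u(\mu)),\quad\text{where}\quad a(u(\mu),v;\mu)=f(v)\quad\forall v\in X. \tag{2}
$$

The dual solution $p(\mu)$ satisfies $a(v,p;\mu)=2d(u,v)+\ell(v)$ for all $v\in X$, and $\partial_iJ=-a^i(u,p)$. We measure stationarity by

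$$
\chi_J(\mu):=\max_{\tilde\mu\in\mathcal D}\nabla J(\mu)\cdot(\mu-\tilde\mu).
$$

A point is *stationary* if $\chi_J=0$ and *$\varepsilon$-stationary* if $\chi_J\le\varepsilon$. Since $\chi_J\le2\sqrt P\,|\nabla J|$, our lower bounds also apply to finding a point with small gradient.

Let $\mathcal M=\{u(\mu),p(\mu):\mu\in\mathcal D\}$, with Kolmogorov widths

$$
d_j(\mathcal M)=\inf_{\dim W\le j}\ \sup_{v\in\mathcal M}\operatorname{dist}(v,W).
$$

For $\beta\in(0,1]$, the class $\mathcal K$ consists of all problems (1)–(2) with $d_j(\mathcal M)\le\exp(-j^\beta)$ for $j\ge2$. We set

$$
n=n(\varepsilon):=\big\lceil(2\log(1/\varepsilon))^{1/\beta}\big\rceil,
$$

so that $d_n(\mathcal M)\le\varepsilon^2$ on $\mathcal K$ for small $\varepsilon$.

### 2.3. Solve complexity

A method knows the class, chooses points of $\mathcal D$ adaptively, and finally returns a point of $\mathcal D$. It may use randomness and arbitrary measurable computations with exact real numbers. Each chosen point counts as one solve.

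**Definition 1.** A *black-box method of order $r$* receives $\partial^\alpha J(\mu)$ for all $|\alpha|\le r$ at each chosen point $\mu$.

**Definition 2.** A *projection method* adds $u(\mu)$ and $p(\mu)$ to a list of snapshots at each chosen point. It receives all inner products among $f$, $\ell$, and the vectors $v,Dv,A^0v,\dots,A^Pv$, where $v$ ranges over the snapshots.

Definition 1 covers Newton and quasi-Newton methods applied to $J$, Bayesian optimization, and any surrogate fitted to cost data. Definition 2 describes the numbers stored in an offline/online decomposition, namely the reduced matrices and the ingredients of the residual norms. Forming them takes $O(P)$ Riesz solves per snapshot, a constant factor when $P$ is fixed.

Let $N_r^{\rm bb}(\varepsilon)$ and $N^{\rm rb}(\varepsilon)$ be the smallest budgets of solves with which a method of the respective type returns an $\varepsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal K$.

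**Theorem 3.** *Fix $\kappa\in(0,1)$, $\beta\in(0,1]$, $r\ge0$, and $P$.*

*(a) For all sufficiently small $\varepsilon$, and with $C=C(P,\kappa)$,*

$$
N^{\rm rb}(\varepsilon)\le3n+1,\qquad N_r^{\rm bb}(\varepsilon)\le Cn^2\log n .
$$

*(b) There is an absolute constant $c_*$ such that, if $\delta\in(0,1)$ and $P\ge c_*/(\beta\delta)$, then for all sufficiently small $\varepsilon$,*

$$
N^{\rm rb}(\varepsilon)\ge n^{1-\delta},\qquad N_r^{\rm bb}(\varepsilon)\ge n^{2-\delta}.
$$

*These lower bounds hold already for problems with $d=0$ whose cost has exactly one stationary point, an interior global minimizer with positive definite Hessian.*

## 3. Upper bounds

This section proves Theorem 3(a). The constants $c,C$ and the smallness thresholds for $\varepsilon$ depend only on $P$ and $\kappa$.

### 3.1. Reduced basis method

We use one space $X_N$ for both equations. Let $u_N$ be the Galerkin approximation of $u$, let $J_N$ be its cost, and let $p_N$ be the Galerkin solution of the dual equation with $u_N$ in place of $u$. Denote the two residuals by $r^{\rm pr}$ and $r^{\rm du}$. Since $r^{\rm pr}(p_N)=0$, the cost bound of [17, Theorem 4] gives

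$$
|J-J_N|\le\Delta_N^J:=\|r^{\rm du}\|\,\Delta_N^{\rm pr}+(\Delta_N^{\rm pr})^2,\qquad \Delta_N^{\rm pr}:=\frac{\|r^{\rm pr}\|}{1-\kappa}.
$$

**Lemma 4.** *Let $e_N(\mu)=\max\{\operatorname{dist}(u(\mu),X_N),\operatorname{dist}(p(\mu),X_N)\}$. Then $\Delta_N^J\le Ce_N^2$ and $|\chi_J-\chi_{J_N}|\le Ce_N$.*

*Proof.* Céa's lemma gives $\|u-u_N\|\le Ce_N$. The dual right-hand side is perturbed by $2d(u-u_N,\cdot)$, so also $\|p-p_N\|\le Ce_N$. The claims follow from

$$
r^{\rm pr}=a(u-u_N,\cdot\,;\mu),\qquad r^{\rm du}=a(\cdot,p-p_N;\mu)-2d(u-u_N,\cdot),
$$

and $\partial_iJ_N=-a^i(u_N,p_N)$. ∎

### 3.2. Trust region reduced basis algorithm

Algorithm 1 adapts the method of [17]. Besides the common space and the box constraints, it uses an absolute cost bound, puts a floor on the trust region tolerance $\epsilon_L$, and enriches at every trial point.

**Algorithm 1.**

1. Choose an initial iterate and $\epsilon_L\ge\varepsilon^2$. Solve there and let $X_N$ be the span of the two snapshots.
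2. Starting at the current iterate, decrease $J_N$ on $\{\mu\in\mathcal D:\Delta_N^J(\mu)\le\epsilon_L\}$ until a point $\mu^+$ satisfies $\chi_{J_N}(\mu^+)\le\varepsilon/2$ or $\Delta_N^J(\mu^+)\ge\epsilon_L/2$.
3. Solve at $\mu^+$ and add both snapshots to $X_N$. If $\chi_J(\mu^+)\le\varepsilon$, return $\mu^+$.
4. Accept $\mu^+$ if it does not increase $J$. Update $\epsilon_L$ by any rule that keeps $\epsilon_L\ge\varepsilon^2$, and go to step 2.

A point as in step 2 exists, since a minimizer of the subproblem satisfies one of the two conditions. The algorithm is a projection method.

**Theorem 5.** *If $\varepsilon$ is sufficiently small, $n\ge1$, and $d_n(\mathcal M)\le\varepsilon^2$, then Algorithm 1 returns an $\varepsilon$-stationary point after at most $3n+1$ solves.*

*Proof.* We use the determinant argument of [9]. If step 3 does not terminate, then $|\chi_J-\chi_{J_N}|\ge\varepsilon/2$ or $\Delta_N^J\ge\varepsilon^2/2$ at $\mu^+$ before enrichment. By Lemma 4, one of the new snapshots has distance at least $c\varepsilon$ from all snapshots of earlier solves.

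Suppose this happens $3n$ times. The Gram determinant of these $3n$ snapshots is at least $(c\varepsilon)^{6n}$. The snapshots are bounded and lie within $2\varepsilon^2$ of a space of dimension at most $n$. Hence the largest $n$ eigenvalues of their Gram matrix sum to at most $Cn$, and the other $2n$ sum to at most $12n\varepsilon^4$. The arithmetic-geometric mean inequality gives

$$
(c\varepsilon)^{6n}\le C^n(6\varepsilon^4)^{2n},
$$

which is false for small $\varepsilon$. Counting the first and last solves completes the proof. ∎

### 3.3. Black-box optimization

A black-box method can fit the $O(n^2)$ coefficients of a reduced model to cost values, as in [16]. Nearly that many values suffice.

**Theorem 6.** *If $\varepsilon$ is sufficiently small, $n\ge2$, and $d_n(\mathcal M)\le\varepsilon^2$, then an $\varepsilon$-stationary point can be found from the values of $J$ at $Cn^2\log n$ points chosen independently of the problem.*

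*Proof.* Let $\theta\in\mathbb R^{O(n^2)}$ range over the coefficients of all problems (1)–(2) on $\mathbb R^n$, with costs $J_\theta$. Galerkin projection onto a nearly optimal space gives a $\theta$ with $|J-J_\theta|\le C_1\varepsilon^2$ on $\mathcal D$. Consider the sets

$$
\{\mu\in\mathcal D:\ |J_\theta(\mu)-J_{\theta'}(\mu)|>2C_1\varepsilon^2\}.
$$

By Cramer's rule, membership of a given $\mu$ is one polynomial inequality of degree $O(n)$ in $(\theta,\theta')$. A family defined by one inequality of degree $L\ge2$ in $q$ real parameters has VC dimension $O(q\log L)$ [10], which here is $O(n^2\log n)$. For fixed $\omega\in(0,1)$, a family of VC dimension $v$ admits $O_\omega(v)$ points that meet every member of relative volume greater than $\omega$ [6].

Evaluate $J$ at these points and choose any $\theta'$ that fits the values to within $C_1\varepsilon^2$. The set associated with $(\theta,\theta')$ contains no sample point. Thus $g=J-J_{\theta'}$ satisfies $|g|\le3C_1\varepsilon^2$ outside a set of relative volume at most $\omega$.

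By (1), the Neumann series for both solutions converge geometrically. There is therefore a polynomial $\tilde g$ of degree $L\le C\log(1/\varepsilon)$ with $\|g-\tilde g\|_{C^1}\le\varepsilon^2$. The Remez inequality of [7] states that, if $E\subset\mathcal D$ has relative volume at least $1-\omega$, then

$$
\sup_{\mathcal D}|\tilde g|\le \mathsf T_L\!\left(\frac{1+\omega^{1/P}}{1-\omega^{1/P}}\right)\sup_E|\tilde g|,
$$

where $\mathsf T_L$ is the Chebyshev polynomial. Choose $\omega=\omega(P,\kappa)$ so small that this factor is at most $\varepsilon^{-1/2}$. Markov's inequality for polynomials gives $|\nabla g|\le CL^2\varepsilon^{3/2}\le\varepsilon/(2\sqrt P)$. A global minimizer of $J_{\theta'}$ is then $\varepsilon$-stationary for $J$. ∎

## 4. Lower bounds

This section proves Theorem 3(b). Subsection 4.1 stores a long linked list in a few small matrices, subsection 4.2 turns the list into a cost landscape, and subsection 4.3 realizes the landscape by an elliptic problem. Three technical proofs are deferred to Appendix A. Hiding a minimizer at the end of a path is a classical device [1, 21]. The additional requirement here is that the path have far more segments than the system has unknowns.

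Fix a multiple $k\ge80$ of $8$, and let $P\ge2k+3$. For a large even integer $\Lambda$, put

$$
T=\Lambda^{k/4},\qquad m=\Lambda^2\sqrt T,\qquad K=\Lambda^3,\qquad\varrho=\Lambda^{-4}.
$$

All statements hold for $\Lambda$ sufficiently large in terms of $k,P,r,\kappa,\beta$, and constants $c,C$ may depend on these quantities. An exponent written $O(1)$, however, is always an **absolute** constant. Thus factors $\Lambda^{O(1)}$ are small powers of $m$ when $k$ is large.

### 4.1. A compressed linked list

For signs $\varsigma_{ijl}\in\{\pm1\}$ and $x\in[-1,1]^k$, define the unit vector $\xi(x)\in\mathbb C^m$ and the matrix $\Phi(x)$ by

$$
\xi_i(x)=\frac1{\sqrt m}\prod_{j=1}^k\prod_{l=1}^K\frac{1+\mathrm i\varsigma_{ijl}x_j}{\sqrt{1+x_j^2}},\qquad \Phi(x)=\xi(x)\xi(x)^*.
$$

These are random Fourier features [18] in the variables $\arctan x_j$. The map $\xi$ is $K\sqrt k$-Lipschitz, and $\Phi(x)$ is a unit vector in the real space of Hermitian matrices with the Frobenius inner product. We fix the signs so that

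$$
0\le\langle\Phi(x),\Phi(x')\rangle\le\Lambda/m\qquad\text{whenever }|x-x'|\ge1/(2\Lambda). \tag{3}
$$

Appendix A.1 shows that this is possible.

Let $\Sigma=(\Lambda^{-1}\mathbb Z\cap[-\frac12,\frac12))^k$, so that $|\Sigma|=T^4$. Draw independent uniform *keys* $s_t\in\Sigma$ for $-T-1\le t\le2T+1$. For $t\in\mathcal I=\{-T,\dots,2T\}$, the *record* $c_t\in\{0,1\}^B$ consists of

- two flags, indicating respectively that $t$ is even and that $t$ is odd;
- the binary digits of $t+T$;
- the binary digits of the integers $\Lambda(s_{t\pm1,j}+\frac12)$, $1\le j\le k$.

Thus $B\le C\log\Lambda$. Let $\sigma_t$ be independent random signs and $Z_b$ independent standard Gaussian vectors in the space of Hermitian matrices. For $1\le b\le B$, define

$$
H_b=\sum_{t\in\mathcal I}\sigma_tc_{t,b}\Phi(s_t)+\Lambda^{-1}Z_b,\qquad L_b(x)=\langle H_b,\Phi(x)\rangle . \tag{4}
$$

This is a correlation matrix memory [14] with added noise. A Gaussian mask against exact linear measurements is also used in [24]. The first lemma says that a record can be read at its key.

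**Lemma 7.** *With probability $1-o(1)$ as $\Lambda\to\infty$, the following hold for all $b$.*

1. *The keys are distinct, $\|H_b\|_F\le T^2$, and $|L_b|\le2$ on $[-1,1]^k$.*
2. *Let $x\in[-1,1]^k$ lie within $\varrho$ of $v\in\Lambda^{-1}\mathbb Z^k$. If $v=s_t$ with $t\in\mathcal I$, then $|L_b(x)-\sigma_tc_{t,b}|\le1/10$. Otherwise $|L_b(x)|\le1/10$.*

We call such data *regular*. A *measurement* consists of choosing any Hermitian matrix $W$ and receiving the exact vector $(\langle H_b,W\rangle)_{b\le B}$. The next lemma says that the end of the list is hard to reach even with such general measurements. Its proof compares the observations with a model from which a signal has been removed, as is done for adaptive sensing in [2].

**Lemma 8.** *An adaptive randomized algorithm that knows $s_0,s_{-1}$ and makes at most $T\Lambda^{-7}$ measurements returns $s_T$ with probability $o(1)$, uniformly over such algorithms.*

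*Proof.* Fix the internal randomness, and append the measurement $\Phi(v)$, where $v\in\Sigma$ is the output. By orthogonalization and padding, we may assume that the measurements $W_1,\dots,W_N$ are orthonormal, that $N\le2T\Lambda^{-7}$, and that each $W_j$ is determined by the earlier answers. Say that $s\in\Sigma$ is *exposed at time $i$* if

$$
\sum_{j\le i}\langle\Phi(s),W_j\rangle^2>\Lambda^{-3}.
$$

*Few points are exposed.* Suppose $q$ points are exposed at time $N$. Apply the Cauchy–Schwarz inequality to the projector onto $\operatorname{span}\{W_j\}$ and the operator $\sum_s\Phi(s)\otimes\Phi(s)$, summed over these points. By (3) and $(\Lambda/m)^2=1/(\Lambda^2T)$,

$$
q^2\Lambda^{-6}\le N\Big(q+\frac{q^2}{\Lambda^2T}\Big)\le Nq+2\Lambda^{-9}q^2 .
$$

Hence $q\le4T/\Lambda$ for every possible sequence of answers.

*Success requires a key to be exposed out of order.* Suppose the keys are distinct and the output is $s_T$. Then $s_T$ is exposed at time $N$. Consider the maximal run of consecutive indices that contains $T$ and whose keys are all exposed at time $N$. It has at most $4T/\Lambda$ members, so it lies in $[T/2,3T/2]$. For a member $t$ with earliest exposure time, the following event $\mathcal E_t$ occurs: at the first time $i$ at which one of $s_{t-1},s_t,s_{t+1}$ is exposed, $s_t$ is exposed.

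*Each such event is unlikely.* Fix $t\in[T/2,3T/2]$, and set $i=N+1$ if none of the three keys is ever exposed. Given all keys and signs, the $j$th answer multiplied by $\Lambda$ is a predictable vector plus a fresh standard Gaussian vector $g_j\in\mathbb R^B$. Let $h_j$ be the part of the predictable vector that comes from the terms $t-1,t,t+1$ in (4). The event $\{j<i\}$ is predictable, and

$$
\sum_{j<i}|h_j|^2\le9B\Lambda^2\Lambda^{-3}\le1 .
$$

Let $\mathbb Q$ be the joint law of keys, signs, and answers when these three terms are deleted. Let $\mathbb P'$ be the law when they are retained only for $j<i$. The event $\mathcal E_t$ is decided by the keys and the answers before time $i$, so $\mathbb P(\mathcal E_t)=\mathbb P'(\mathcal E_t)$. In terms of the Gaussian vectors under $\mathbb Q$,

$$
\frac{d\mathbb P'}{d\mathbb Q}=\exp\sum_{j<i}\Big(h_j\cdot g_j-\tfrac12|h_j|^2\Big).
$$

The square of this density is an exponential martingale of mean one multiplied by $\exp\sum_{j<i}|h_j|^2\le3$. Therefore $\mathbb P(\mathcal E_t)\le(3\,\mathbb Q(\mathcal E_t))^{1/2}$.

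The key $s_t$ occurs only in the three deleted terms. Under $\mathbb Q$ it is thus independent of the exposed set, and $\mathbb Q(\mathcal E_t)\le4T/(\Lambda|\Sigma|)\le T^{-3}$. The sum over $t$ is $O(T^{-1/2})$, and the keys fail to be distinct with probability $O(T^{-2})$. ∎

### 4.2. Cost landscape

Write $\mu=(w,y,\mu')$ and $y=(z,x^0,x^1)$. Here $w\in[-1,1]$, $z\in[-1,1]^2\subset\mathbb C$, $x^0,x^1\in[-1,1]^k$, and $\mu'$ collects any remaining parameters. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.

We define a path along which one of $x^0,x^1$ holds a key while the other moves to the next key. For $\tau=t+\theta$, with $t\in\mathcal I$, $\theta\in[-\frac14,\frac54]$, and $e=t\bmod2$, set

$$
\gamma^e(\tau)=s_t,\qquad\gamma^{1-e}(\tau)=(1-\psi(\theta))s_{t-1}+\psi(\theta)s_{t+1}.
$$

These definitions agree on overlaps. For $-T<\tau<2T$ and $\nu=(\nu',\nu^0,\nu^1)\in\mathbb R^{1+k+k}$ with $|\nu|<1$, let

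$$
Y(\tau,\nu)=\big((\tfrac12+\varrho\nu')\exp(\mathrm i\pi\tau),\ \gamma^0(\tau)+\varrho\nu^0,\ \gamma^1(\tau)+\varrho\nu^1\big).
$$

If the keys are distinct, then $Y$ is injective: $z$ determines $\tau$ modulo $2$, and the key being held determines $\lfloor\tau\rfloor$. Thus $Y$ is a diffeomorphism onto an open *tube*, which has distance at least $1/4$ from the boundary of the cube. The derivatives of $Y$ and $Y^{-1}$ of orders one to three are bounded by $T^{O(1)}$. The starting point $y_0=Y(0,0)=(\frac12,s_0,s_{-1})$ involves only the two known keys.

Put

$$
\psi_j(w)=\psi(4w+4-j)\quad(j=1,2,3),\qquad \varphi(R)=\exp(-R)(1-\psi(|R|)),\qquad Q(y)=|y-y_0|^2 .
$$

On the tube define

$$
R=|\nu|^2+\big(\tau/T-\psi_3(w)\big)^2,\qquad G=\varphi(R)\Big[\psi_2(w)+(1-\psi_2(w))\,\varphi(Q/\varrho^2)\Big].
$$

Extended by zero outside the tube, $\varphi(R)$ and $G$ are smooth, and $0\le G\le1$. The landscape is

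$$
F(\mu)=w+(1-\psi_1(w))\,Q(y)-(3+w-w^2)\,G(w,y)+|\mu'|^2. \tag{5}
$$

As $w$ increases, a funnel centered at $y_0$ is switched off, a valley opens along the tube, and its lowest point moves to $\tau=T$.

**Lemma 9.** *There is an absolute constant $c_0$ with the following property. If the keys are distinct and $\|\tilde F-F\|_{C^2(\mathcal D)}\le T^{-c_0}$, then $\tilde F$ has exactly one stationary point, an interior global minimizer with positive definite Hessian. Moreover, $\chi_{\tilde F}(\mu)\le T^{-c_0}$ implies $|x^0-s_T|<\varrho$.*

Although the tube has $3T$ segments, $F$ has a short description in terms of the polynomials

$$
\hat L_b(x)=T^{-2}L_b(x)\prod_{j=1}^k(1+x_j^2)^K .
$$

A *formula* is a binary tree of additions and multiplications.

**Lemma 10.** *There is a formula with $\Lambda^{O(1)}$ leaves whose value $\hat F$ satisfies $\|\hat F-F\|_{C^2(\mathcal D)}\le\frac12T^{-c_0}$ for all regular data. Each leaf is either some $\hat L_b(x^e)$ or an affine function of $\mu$ with coefficients bounded by $\exp(\Lambda^{O(1)})$. The tree does not depend on the data, and the affine leaves depend on them only through $y_0$.*

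### 4.3. Elliptic model problem

Following Valiant [20], we convert the formula into a directed network with one source and one sink. A leaf becomes a weighted edge, a product becomes a series connection, and a sum becomes a parallel connection.

For a leaf $\hat L_b(x^e)$, we replace the edge by a *block* consisting of $2kK+2$ layers. Each layer is a copy of $\mathbb C^{2m}$ with the real inner product $\operatorname{Re}v^*v'$. Put $\hat H=T^{-2}H_b$, and let $\mathbf e=m^{-1/2}(1,\dots,1,0,\dots,0)^{\top}$ have $m$ nonzero entries. Define

$$
D_{jl}=I+\mathrm i\,x_j^e\operatorname{diag}(\varsigma_{1jl},\dots,\varsigma_{mjl},1,\dots,1),\qquad
U=\begin{pmatrix}\hat H&(I-\hat H^2)^{1/2}\\(I-\hat H^2)^{1/2}&-\hat H\end{pmatrix}.
$$

The matrix $U$ is the unitary dilation of [11], and $U=U^*=U^{-1}$. From the entry vertex to the exit vertex, the successive maps of the block are multiplication by $\mathbf e$, all the $D_{jl}$, then $U$, all the $D_{jl}^*$, and finally $\operatorname{Re}\mathbf e^*(\cdot)$. Each is affine in $\mu$, and their composition is $\hat L_b(x^e)$.

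Before each parallel connection, we pad the shorter operand with edges of weight one. The network then has levels $0,\dots,h$, with $h\le\Lambda^{O(1)}$, and each map raises the level by one. Let $X$ be the orthogonal sum of all layers and of one copy of $\mathbb R$ for each vertex. Then

$$
\dim X\le m\Lambda^{O(1)}.
$$

Let $S(\mu)$ be the sum of all the maps and their transposes. It is symmetric and affine in $\mu$. Its norm on $\mathcal D$ and the norms of its derivatives are bounded by some $M=\exp(\Lambda^{O(1)})$. Let $f$ and $\ell$ be the unit vectors at the source and the sink, and set

$$
a(v,v';\mu)=\big((I-\eta S(\mu))v,v'\big),\qquad d=0,\qquad\eta=\exp\big(-(\dim X)^\beta-\Lambda^{c_1}\big), \tag{6}
$$

where $c_1$ is a sufficiently large absolute constant.

**Lemma 11.** *For regular data, problem (6) belongs to the subclass of $\mathcal K$ described in Theorem 3(b). There is an absolute constant $c_2$ such that $\chi_J(\mu)\le\exp(-m^\beta\Lambda^{c_2})$ implies $|x^0-s_T|<\varrho$.*

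*Proof.* We have $\eta M\le\min\{\kappa,\frac12\}$, which gives (1). The Neumann series yields

$$
\|u-f\|,\ \|p-\ell\|\le2\eta M\le\exp(-(\dim X)^\beta).
$$

This proves the width bounds for $2\le j<\dim X$, and the remaining widths vanish.

Next, $J=\sum_j\eta^j(S^jf,\ell)$. Since $S$ changes the level by one, the terms with $j<h$ vanish. Only forward paths contribute for $j=h$, so $(S^hf,\ell)=\hat F$. Consequently

$$
\|\eta^{-h}J-\hat F\|_{C^2}\le C\eta\,(h+1)^2M^{h+1}\le\tfrac12T^{-c_0}
$$

for large $c_1$, because $M^{h+1}\le\exp(\Lambda^{O(1)})$. By Lemma 10 we may apply Lemma 9 to $\eta^{-h}J$. It remains to note that $\log(\eta^{-h}T^{c_0})\le m^\beta\Lambda^{O(1)}$. ∎

The terms with $j>h$ are small, but a method working in exact arithmetic could still use them. The blocks were built from multiples of unitary matrices so that these terms depend on the matrices $H_b$ only through the numbers $L_b(x^e)$.

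**Lemma 12.** *Suppose that the data are regular and $s_0,s_{-1}$ are known. For problem (6), one solve of a black-box method of order $r$ can be simulated exactly with $2\binom{k+r}{r}$ measurements. One solve of a projection method can be simulated exactly with $4m$ measurements.*

*Proof.* Consider a block with layers $0,\dots,q$, where $q=2kK+1$. The map into layer $i\ge1$ is a unitary matrix times a known scalar $\lambda_i$, equal to $1$ or to some $(1+(x_j^e)^2)^{1/2}$. Let $E_i$ be the product of the first $i$ unitary factors, with $E_0=I$.

Let $v$ be $u(\mu)$ or $p(\mu)$, with layer components $v_i$ and values $v_{\rm in},v_{\rm out}$ at the end vertices of the block. The substitution $v_i=E_i\tilde v_i$ turns the operator on the layers into $\mathcal T\otimes I$. Here $\mathcal T$ is the known invertible symmetric tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-\eta\lambda_i$. Hence

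$$
v_i=\eta\,(\mathcal T^{-1})_{i0}\,v_{\rm in}\,E_i\mathbf e+\eta\,(\mathcal T^{-1})_{iq}\,v_{\rm out}\,E_iE_q^*\mathbf e . \tag{7}
$$

The vertex equations involve the layers only through $\operatorname{Re}\mathbf e^*v_0$ and $\operatorname{Re}\mathbf e^*v_q$. By (7), the only coefficient in these expressions that depends on $H_b$ is

$$
\mathbf e^*E_q\mathbf e=T^{-2}L_b(x^e).
$$

After all layers are eliminated, the vertex values therefore solve a positive definite system whose coefficients are known smooth functions of $\mu$ and the numbers $L_b(x^e)$. The cost is the value of $u$ at the sink. Its derivatives up to order $r$ are thus determined by the measurements $\partial^\alpha\Phi(x^e)$ with $|\alpha|\le r$ and $e=0,1$. This proves the first claim.

For the second claim, measure the real and imaginary parts of the entries of $H_b\xi(x^e)$ for $e=0,1$. These $4m$ measurements determine all $L_b(x^e)$ and hence all vertex values of both snapshots. Put $\hat\xi=(\xi(x^e),0)=E_{kK}\mathbf e$. By (7), each layer component of a snapshot has the form

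$$
\Gamma\hat\xi+\Gamma'U\hat\xi, \tag{8}
$$

where $\Gamma,\Gamma'$ are known diagonal matrices that are scalar on the last $m$ coordinates. On the two layers adjacent to $U$ they are scalar on all coordinates.

Since $U^2=I$, applying any $A^i$ to a snapshot again gives layer components of the form (8), together with known vertex values. The first $m$ coordinates of (8) are known. The last $m$ are a known multiple of $(I-\hat H^2)^{1/2}\xi$. For the vectors $\xi,\xi'$ belonging to any two solves,

$$
\big((I-\hat H^2)^{1/2}\xi\big)^*(I-\hat H^2)^{1/2}\xi'=\xi^*\xi'-(\hat H\xi)^*\hat H\xi'
$$

is known as well. Thus all inner products in Definition 2 are determined. ∎

### 4.4. Proof of Theorem 3(b)

Let $k$ be the smallest multiple of $8$ with $\delta k/8\ge13+2c_2/\beta$. Then $k\ge80$, and $2k+3\le c_*/(\beta\delta)$ for an absolute constant $c_*$. Given a small $\varepsilon$, let $\Lambda$ be the largest even integer with $m^\beta\Lambda^{c_2}\le\log(1/\varepsilon)$. Maximality gives $n\le Cm\Lambda^{c_2/\beta}$. Since $m^\delta\ge\Lambda^{\delta k/8}$, it follows that

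$$
n^{2-\delta}\le m^2\Lambda^{-12}=T\Lambda^{-8},\qquad n^{1-\delta}\le m\Lambda^{-12}.
$$

Suppose that a black-box method with at most $n^{2-\delta}$ solves, or a projection method with at most $n^{1-\delta}$ solves, succeeds with probability at least $1/2$ on the stated subclass. By Lemma 12, its run on problem (6) can be simulated with at most $T\Lambda^{-7}$ measurements when the data are regular. On other data, the simulation keeps the same budget and stops with an arbitrary output if a step is undefined.

By Lemmas 7 and 11, rounding the $x^0$ component of the returned point gives $s_T$ with probability at least $\frac12-o(1)$. This contradicts Lemma 8. ∎

*Remark 13.* Problem (6) describes steady heat conduction in a network of rods. Use real coordinates $1,\dots,n_0$ on $X$, in which $S$ has zero diagonal, and introduce junctions $i^+$ and $i^-$. Put $g=1/(4n_0)$. For $i\ne j$, join $i^\pm$ to $j^\pm$ by uniform rods of conductance $g+\eta S_{ij}(\mu)/2$, and join $i^\pm$ to $j^\mp$ by rods of conductance $g-\eta S_{ij}(\mu)/2$. These conductances are positive and affine in $\mu$. Give $i^\pm$ the heat input $\pm f_i$ and the convective loss coefficient $1-2g(n_0-1)>0$. The heat balance for junction temperatures $\pm u_i$ is then exactly $(I-\eta S)u=f$, and $J$ is the temperature at one junction. Linear finite elements reproduce this solution on any mesh of the rods.

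## 5. Conclusions

For affine symmetric coercive problems with widths at most $\exp(-j^\beta)$ and sufficiently many parameters, we have determined the worst-case number of high-fidelity solves up to an arbitrarily small loss in the exponent. It is linear in the reduced dimension for projection methods and quadratic for black-box methods. A certified trust region RB method attains the linear bound. On this class, its worst-case advantage cannot be removed by higher derivatives, randomization, or a better surrogate fitted to cost data.

The result is asymptotic. The hard problems are constructed for the purpose, their costs vary by very small absolute amounts, and the constant $c_*$ is large, so the theorem does not predict the gain for the six-parameter fin of [17]. The quadratic lower bound does not apply to nonintrusive methods that see entire state vectors. The exponents for small $P$, and those for parabolic problems, where one solve supplies many snapshots, are not determined here.

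## Appendix A. Proofs for section 4

### A.1. Proof of (3) and Lemma 7

Choose the signs $\varsigma_{ijl}$ independently and uniformly. Then $\xi(x)^*\xi(x')$ is an average of $m$ independent variables of modulus one, with nonnegative mean

$$
\prod_j\cos^K(\arctan x_j-\arctan x_j')\le\exp(-K|x-x'|^2/8).
$$

For $|x-x'|\ge1/(2\Lambda)$ this is at most $\exp(-\Lambda/32)$. By Hoeffding's inequality, the average differs from its mean by more than $\frac13\sqrt{\Lambda/m}$ with probability at most $4\exp(-c\Lambda)$. Take a union bound over pairs from a grid of mesh $T^{-4}$, which has polynomially many points in $\Lambda$. Lipschitz continuity of the average and its mean then gives (3), since $\langle\Phi(x),\Phi(x')\rangle=|\xi(x)^*\xi(x')|^2$.

For Lemma 7, the keys are distinct with probability $1-O(T^{-2})$. Since $\mathbb E\|Z_b\|_F^2=m^2\le T^2$, all the norm bounds hold with probability $1-o(1)$. Condition on distinct keys and fix $x$. At most one key has distance less than $1/(2\Lambda)$ from $x$. By (3), the other keys contribute to $L_b(x)$ a sum of independent signs whose squared coefficients total at most

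$$
(3T+1)(\Lambda/m)^2\le4\Lambda^{-2}.
$$

The Gaussian contribution has variance $\Lambda^{-2}$. Together they exceed $1/30$ in modulus with probability at most $2\exp(-c\Lambda^2)$.

Take a union bound over $b$ and the same grid. The coefficient $\langle\Phi(x),\Phi(s_t)\rangle$ of a nearby key lies in $[0,1]$, and it equals $1-O(1/\Lambda)$ when $|x-s_t|\le2\varrho$. The assertions follow because $L_b$ is $2K\sqrt k\,T^2$-Lipschitz. ∎

### A.2. Proof of Lemma 9

Let $\mu_*=(0,Y(T,0),0)$. Its $x^0$ component is $s_T$, because $T$ is even. Writing $\chi=\chi_F(\mu)$, we first show that

$$
|\mu-\mu_*|\le T^{O(1)}\chi^{1/4}\qquad\forall\mu\in\mathcal D. \tag{9}
$$

We may assume that $\chi$ is below a sufficiently large absolute negative power of $T$, since (9) is otherwise trivial. Comparison with $\mu'=0$ gives $2|\mu'|^2\le\chi$, so only $(w,y)$ remains. We use that $\psi_{j+1}>0$ implies $\psi_j=1$, and that $\varphi'\le-\varphi\le0$ on $[0,\infty)$.

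*Step 1.* With $GR:=0$ outside the tube, we claim that

$$
\mathcal R:=(1-\psi_1)Q+GR\le T^{O(1)}\chi. \tag{10}
$$

If $G=0$, then $\nabla G=0$, and comparison with $y_0$ gives $\chi\ge2(1-\psi_1)Q$.

If $G>0$, then $y$ is in the tube, so $|\nabla_yF|\le4\chi$. The vector field $V=(\tau-T\psi_3)\partial_\tau+\nu\cdot\partial_\nu$ has length at most $T^{O(1)}$, and $V\varphi(R)=2R\varphi'(R)\le-2R\varphi(R)$. There are two cases.

- If $\psi_2=1$ or $Q\ge\varrho^2$, the bracket in $G$ is locally independent of $y$. Moreover $\psi_2>0$, so $\psi_1=1$.
- If $\psi_2<1$ and $Q<\varrho^2$, then $\psi_3=0$ and $\tau$ is within $C\varrho$ of an even integer $t$. Since $|s_t-s_0|<2\varrho$, we have $t=0$. Both $\gamma^e$ are constant for $|\tau|\le\frac14$. Hence $Q=\pi^2\tau^2/4+|\varrho\nu|^2$ up to terms of third order in $(\tau,\varrho\nu)$, and $VQ=2Q+O(Q^{3/2})\ge Q$. In particular, the bracket is nonincreasing along $V$.

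In both cases $VF\ge\mathcal R$, because $3+w-w^2\ge1$. This proves (10).

*Step 2.* A nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $|g'|\le\sqrt{2Cg}$. Applying this in $w$ to $(1-\psi_1)Q$, $G$, and $1-G$ gives

$$
\partial_wF=1-(1-2w)G+O(\sqrt{\mathcal R})+O\big(\min\{\sqrt G,\sqrt{1-G}\}\big). \tag{11}
$$

Suppose $G\le g_0$ for a sufficiently small constant $g_0>0$. Then $\partial_wF\ge\frac12$, and comparison with $w=-1$ gives $w\le-1+2\chi$. All $\psi_j$ vanish there, so $Q\le T^{O(1)}\chi$ by (10). But $G(w,y_0)=1$ and $G$ is $T^{O(1)}$-Lipschitz, which contradicts $G\le g_0$.

Thus $G>g_0$, and (10) gives $R\le T^{O(1)}\chi$. The point $y$ is therefore within $T^{O(1)}\sqrt\chi$ of $Y(T\psi_3(w),0)$, where $G=1$. Hence $1-G\le T^{O(1)}\sqrt\chi$, and (11) yields $|\partial_wF-2w|\le T^{O(1)}\chi^{1/4}$. Since $w\,\partial_wF\le\chi$, we obtain $|w|\le T^{O(1)}\chi^{1/4}$. Then $\psi_3(w)=1$, and (9) follows.

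*Step 3.* Near $\mu_*$ we have

$$
F=-3+w^2+3|\nu|^2+3(\tau/T-1)^2+|\mu'|^2+\text{terms of third order}.
$$

Therefore $\nabla^2F(\mu_*)\succeq T^{-O(1)}I$, while $\|F\|_{C^3}\le T^{O(1)}$. By (9), every point with $\chi_{\tilde F}\le T^{-c_0}$ lies in a ball of radius $T^{O(1)-c_0/4}$ about $\mu_*$. For a large absolute $c_0$, this radius is less than $\varrho$, the ball is interior to $\mathcal D$, and $\nabla^2\tilde F$ is positive definite on it. The ball contains all stationary points of $\tilde F$, including a global minimizer, and by strict convexity it contains only one. ∎

### A.3. Proof of Lemma 10

*An exact expression for $F$.* Fix smooth compactly supported functions $\zeta_e,\theta_e,\rho$ on $\mathbb C$, for $e=0,1$, such that $\zeta_0+\zeta_1=1$ on $\frac14\le|z|\le\frac34$ and

$$
z=(\tfrac12+\rho(z))\exp\big(\mathrm i\pi(e+\theta_e(z))\big),\qquad\theta_e(z)\in(-\tfrac14,\tfrac54)\qquad\text{on }\operatorname{supp}\zeta_e .
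$$

Fix also a smooth $1$-periodic function $\varpi$ that equals $\operatorname{dist}(\cdot,\mathbb Z)^2$ where this distance is at most $\frac14$, and is at least $\frac1{16}$ elsewhere.

Treat the numbers $\psi(L_b(x^e)^2)$ as the bits of a record. By affine combinations, decode from them the flag $\phi_e$ for parity $e$, the index $t_e$, and the neighboring keys $s_e^\pm$. By Lemma 7, if $x^e$ is within $\varrho$ of a lattice point, these bits are exactly the record stored there, or all zero if there is none. Define

$$
\begin{aligned}
R_e={}&\varrho^{-2}\Big(\rho^2+\Lambda^{-2}\sum_j\varpi(\Lambda x_j^e)+\big|x^{1-e}-(1-\psi(\theta_e))s_e^--\psi(\theta_e)s_e^+\big|^2\Big)\\
&+\Big(\frac{t_e+\theta_e}{T}-\psi_3(w)\Big)^2 .
\end{aligned}
$$

We claim that, on all of $\mathcal D$,

$$
\varphi(R)=\sum_{e=0}^1\zeta_e(z)\,\phi_e\,\varphi(R_e). \tag{12}
$$

If the $e$th term is nonzero, then $R_e<1$, which places $x^e$ within $\varrho$ of a lattice point. The nonzero flag shows that this point is a key $s_t$ with $t\in\mathcal I$ and $t\equiv e\pmod2$. Hence $y=Y(t+\theta_e,\nu)$ lies in the tube and $R_e=R$.

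Conversely, suppose $\varphi(R)\ne0$ and $\zeta_e(z)\ne0$. Then $\tau=t+\theta_e(z)$ for some $t\in\mathcal I$ of parity $e$, and $x^e$ is within $\varrho$ of $s_t$. The $e$th term thus equals $\zeta_e\varphi(R)$. These two observations prove (12).

By (5) and (12), $F$ is computed from $\mu$ and the $L_b(x^e)$ by a circuit of absolutely bounded depth, with gates of three kinds:

- affine combinations of $\Lambda^{O(1)}$ inputs, with coefficients bounded by $\Lambda^{O(1)}$;
- products of two inputs;
- fixed smooth functions of one or two inputs, with every derivative bounded.

Here we decode $t_e/T$ directly rather than $t_e$. Since $|L_b|\le2$, all gate values are bounded by some $M_0=\Lambda^{O(1)}$. Their $C^2$ norms as functions of $\mu$ are at most $T^{O(1)}$. The circuit depends on the data only through its inputs and $y_0$.

*Polynomial approximation.* Call an error *negligible* if it is $O(\Lambda^{-j})$ for every $j$. Jackson's theorem with simultaneous approximation [3] gives, for a smooth function $g$ on $[-1,1]^2$, a polynomial of degree $L$ with $C^3$ error at most $C_jL^{3-j}\|g\|_{C^j}$. After rescaling, each smooth gate therefore has an approximant of degree $\Lambda M_0$ with negligible $C^3$ error on $[-2M_0,2M_0]^2$. These polynomials are bounded there, so their coefficients are at most $\exp(\Lambda^{O(1)})$.

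Likewise, let $\mathsf p$ be a polynomial of degree $\Lambda$ that approximates $(1+x^2)^{-1}$ with negligible error in $C^2[-1,1]$. Replace each input $L_b(x^e)$ by

$$
T^2\hat L_b(x^e)\prod_j\mathsf p(x_j^e)^K,
$$

which changes it negligibly in $C^2$. By the chain rule and induction over the depth, the resulting polynomial circuit differs negligibly from $F$ in $C^2$, uniformly over regular data.

Finally, expand every gate into monomials and duplicate shared subexpressions. Each level multiplies the number of leaves by at most $\Lambda^{O(1)}$. Since the depth is absolutely bounded, this gives the required formula. ∎
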